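# Strategic Classification before the First Deployment: Three Rates for Unknown Manipulations

Claude

*Autonomous unpublished manuscript*

**Abstract**

A decision maker who publishes a classifier for the first time has never seen a manipulated instance. Lechner, Urner and Ben-David (2023) showed that learning is still possible in the realizable case if the candidate manipulation graphs are totally ordered. We determine what happens without this assumption. Every pair of a VC-class and a class of manipulation graphs is of one of three combinatorial types. Its sample complexity is $O(1/\epsilon)$, $\tilde\Theta(1/\epsilon^2)$ or infinite. If the best hypothesis is only known to have loss at most $\eta$, the best attainable loss is, respectively, $\Theta(\eta)$, $\Theta(\sqrt\eta)$ or $\Theta(1)$. In particular, every VC-class remains learnable when each instance has its own unknown manipulation budget, whereas two unknown prices already make half-planes unlearnable. We also determine the worst-case sample complexity up to constant factors. Finally, we show that $\log_2\log_2(1/\epsilon)\pm O(1)$ rounds of manipulated data are sufficient, and in general necessary, to replace knowledge of $\eta$.

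## 1. Introduction

Suppose a lender is required to disclose its approval rule for the first time. Its records date from when the rule was secret, so no application in them was tailored to it. The lender may know what it costs to alter each entry of an application, but not how much applicants are prepared to spend. It could find out by publishing trial rules, but each trial affects a full cohort of borrowers. How good can its *first* rule be?

Lechner, Urner and Ben-David (2023), henceforth LUB, model such uncertainty by a class $\mathcal G$ of manipulation graphs that contains the true one. Their protocol starts with one labeled, unmanipulated sample and continues with rounds of unlabeled, manipulated data. Their last theorem shows that the rounds are unnecessary if the hypothesis class $\mathcal H$ has finite VC-dimension, the task is realizable, and $\mathcal G$ is totally ordered. The learner then prepares for the largest graph that is compatible with its data.

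A total order describes applicants who all have the same budget. Once budgets vary across applicants, there is no largest compatible graph, and preparing for all compatible graphs at once can mean rejecting nearly everybody. We therefore ask which pairs $(\mathcal H,\mathcal G)$ can be learned before the first deployment, and at what cost.

### 1.1. Related Work

Strategic classification was formalized by Hardt et al. (2016). We use the manipulation graphs of Zhang & Conitzer (2021) and the strategic loss of Lechner & Urner (2022). The closest result is Theorem 4.2 of LUB, described above. Its proof follows Montasser et al. (2019), and its sample bound can be exponential in the VC-dimension.

Most other work on unknown manipulations relies on interaction. Shao et al. (2023) allow personal radii, for finite hypothesis classes and with feedback from deployed classifiers. Cohen et al. (2024) treat finite classes of bounded-degree graphs and observe manipulations. Rosenfeld & Rosenfeld (2024) do study a single deployment. They optimize the worst-case risk of linear classifiers over a set of costs, for a loss that ignores social burden. In adversarial robustness, unknown perturbations have been addressed with attack oracles (Montasser et al., 2021), and with ordered classes of perturbations, oracles or abstention (Lechner, Pathak & Urner, 2023).

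For *known* perturbations, Montasser (2026) and Hanneke & Shaeiri (2026) recently obtained sample bounds linear in the VC-dimension by bagging. From them we take the idea of fixing one bad perturbation for each leave-one-out mistake, and we use the binomial bagging of the latter paper. For totally ordered classes, our realizable bound also follows by combining their results with the maximally robust ERM rule of LUB. We obtain high-probability bounds by the suffix averaging of Aden-Ali et al. (2023).

Our replacement for the largest graph adapts the minimax argument for stable lotteries in committee elections (Cheng et al., 2019). Our combinatorial parameter is related to the star number (Hanneke & Yang, 2015) and to learning with one-sided error (Natarajan, 1987). Square-root rates, in both sample size and noise level, were found by Goldwasser et al. (2020) for selective classification under covariate shift. Their problem resembles the special case of ours in which each instance has one possible move.

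### 1.2. Overview of our results

We attach two numbers $s_1\le s_0$ to a pair $(\mathcal H,\mathcal G)$. Both count explanations of the data that each call for a precaution none of the others takes. For $s_1$, all these precautions must concern the same instance. For $s_0$, they may concern different instances. For every VC-class, the two numbers decide between three behaviours (Theorems 3.6 and 4.1).

| Type | Condition | Realizable sample complexity | Best loss, given $\mathrm{opt}\le\eta$ | Example: half-planes with |
|---|---|---|---|---|
| I | $s_0<\infty$ | $O(1/\epsilon)$ | $\Theta(\eta)$ | one unknown radius |
| II | $s_1<\infty=s_0$ | $\tilde\Theta(1/\epsilon^2)$ | $\Theta(\sqrt\eta)$ | an unknown radius per instance |
| III | $s_1=\infty$ | $\infty$ | $\Theta(1)$ | two unknown prices |

Among pairs with VC-dimension at most $d$ and $s_1\le s$, the worst-case sample complexity is
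$$\Theta\Big(\frac{sd}{\epsilon^2}\log\frac s\epsilon+\frac1\epsilon\log\frac1\delta\Big)$$
(Theorem 3.7), so the logarithm hidden in type II cannot be removed in general. In Section 4.2 we return to the full batch protocol and determine, to within one round, how quickly manipulated data compensates for an unknown noise level.

All proofs are in the Appendix. Our learners are improper, and we make no claim of computational efficiency.

## 2. Setup

**Basic notions.** We identify a classifier on the domain $\mathcal X$ with the set of points it accepts. Throughout, $\mathcal H$ has VC-dimension at most $d$, where $1\le d<\infty$. Let $\mathcal H_k$ be the class of intersections of $k$ members of $\mathcal H$, and let $d_k=\max\{1,\mathrm{VC}(\mathcal H_k)\}$. Then $d_k\le 2dk\log_2(3k)$, and $d_k\le 2k+1$ for half-planes (Blumer et al., 1989).

Our lower bounds use finitely supported distributions. Our upper bounds hold as stated for all countably supported distributions. For other distributions we make the customary assumption that the events involved are measurable. The letter $C$ denotes universal constants.

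**Strategic classification.** A manipulation graph $g$ is a directed graph on $\mathcal X$. Let $N_g(x)$ consist of $x$ and its out-neighbours. The strategic loss charges both for misclassifying an instance and for giving it an incentive to move. Equivalently,
$$\ell^g(f,x,1)=\mathbf 1[x\notin f],\qquad \ell^g(f,x,0)=\mathbf 1[N_g(x)\cap f\ne\emptyset].$$
We say that $f$ *errs under $g$* on an example with loss 1. For a distribution $P$ on $\mathcal X\times\{0,1\}$, let $L^g_P(f)$ be the expected loss. For the true graph $g\in\mathcal G$, let $\mathrm{opt}=\inf_{h\in\mathcal H}L_P^g(h)$.

A point $x$ is *safe* for $(h,g)$ if $N_g(x)\cap h=\emptyset$. We assume that some pair in $\mathcal H\times\mathcal G$ has a safe point. Otherwise, accepting everybody is always at least as good as every hypothesis.

**Definition 2.1** (Batch protocol of LUB)**.** The learner knows $\mathcal H$ and $\mathcal G$, but neither $P$ nor $g$. In round 0 it receives a labeled i.i.d. sample from $P$ and publishes a classifier. In each round $t=1,\dots,T$, fresh instances are drawn from the marginal of $P$. Every rejected instance with an accepted out-neighbour in $g$ moves to an arbitrary such neighbour. The learner sees the resulting points, without labels, and publishes a new classifier. The last classifier is its output.

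Until Section 4.2 we take $T=0$.

**Definition 2.2.** Let $m(\epsilon,\delta)$ be the least sample size with which some, possibly randomized, learner with $T=0$ attains $L^g_P(f)\le\epsilon$ with probability at least $1-\delta$, for all $P$ and all $g\in\mathcal G$ with $\mathrm{opt}=0$.

## 3. Learning without Manipulated Data

### 3.1. Class of Half-Planes

All three behaviours occur for a familiar hypothesis class.

**Observation 3.1.** *Let $\mathcal H$ be the open half-planes in $\mathbb R^2$, fix $\delta<1/4$, and let $\epsilon\to0$.*

1. *If $x$ can move to $z$ when $\|x-z\|_2\le\rho$, for an unknown number $\rho\ge0$, then $m(\epsilon,\delta)=O(1/\epsilon)$.*
2. *If the condition is $\|x-z\|_2\le\rho(x)$, for an arbitrary unknown function $\rho\ge0$, then $m(\epsilon,\delta)=\Theta(1/\epsilon^2)$.*
3. *If the condition is $w_1|x_1-z_1|+w_2|x_2-z_2|\le1$, for unknown prices $w_1,w_2>0$, then $m(\epsilon,\delta)=\infty$.*

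The number of unknown parameters is thus a poor guide to difficulty. What matters is how the candidate graphs compare *at a single instance*. In the second case, the candidate neighbourhoods of an instance are nested. In the third, arbitrarily many of them can each contain a point that lies in none of the others.

### 3.2. General VC-Classes

**Definition 3.2** (Stars)**.** Consider a list of pairs $(h_1,g_1),\dots,(h_k,g_k)\in\mathcal H\times\mathcal G$. A point $x$ *singles out* the index $i$ if
$$N_{g_i}(x)\cap\bigcap_{j\ne i}h_j\neq\emptyset .$$
For $\gamma\in(0,1]$, the list is a *$\gamma$-star* if there is a finitely supported distribution $Q$ such that

- every point of its support is safe for all $k$ pairs, and
- $Q(x\text{ singles out }i)\ge\gamma$ for every $i$.

Let $s_\gamma$ be the supremum of the lengths of $\gamma$-stars, and let $s_0=\sup_{\gamma>0}s_\gamma$.

An empty intersection is $\mathcal X$, so $s_\gamma\ge1$. Sublists of $\gamma$-stars are $\gamma$-stars, and $s_\gamma$ is non-increasing in $\gamma$.

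**Observation 3.3.**

1. *For all $\gamma\in(0,1]$, we have $\min\{s_0,\lfloor1/\gamma\rfloor\}\le s_\gamma\le s_1/\gamma$.*
2. *If $\mathcal G$ is a union of $w$ classes, each totally ordered with respect to $\mathcal H$ in the sense of LUB, then $s_0\le w$.*
3. *Fix cost functions $c_1,\dots,c_b$. Suppose $x$ can move to $z$ when $c_a(x,z)\le\rho_a(x)$ for some $a$, where the budget functions $\rho_a$ are unknown. Then $s_1\le b$ for every $\mathcal H$. If the budgets do not depend on $x$, then $s_0\le b$.*

The first item is the reason there are only three types. As $\gamma\to0$, the number $s_\gamma$ is bounded, of order $1/\gamma$, or infinite.

We now describe the learner. Fix $\gamma\in(0,1]$ with $s_\gamma<\infty$ and an integer $r\ge0$, and put $k=4s_\gamma-1$. A graph $g\in\mathcal G$ *fits* a sample if some $h\in\mathcal H$ errs under $g$ on at most $r$ of its examples. In the realizable case we use $r=0$.

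In place of one maximally robust hypothesis, we use a random *committee* of $k$ hypotheses, each of which can veto acceptance. Let $K$ be the closed convex hull of the indicators of $\mathcal H_k$ in the product space $[0,1]^{\mathcal X}$. Extend the loss to $v\in K$ by
$$\ell^g(v,x,1)=1-v(x),\qquad \ell^g(v,x,0)=\sup_{z\in N_g(x)}v(z).$$

**Lemma 3.4.** *For every finite multiset $U$ of examples there is $v_U\in K$ such that, simultaneously for all graphs $g$ that fit $U$,*
$$\sum_{(x,y)\in U}\Big(\ell^g(v_U,x,y)-\tfrac14\Big)_+\le\gamma|U|+(k+1)r .\tag{1}$$

We fix one such $v_U$ for each $U$. Good performance on $U$ need not generalize, because the strategic loss class can have infinite VC-dimension. We therefore average over subsamples.

> **Algorithm 1** Bagged Committees
>
> **Input:** a sample $S$ of size $m=2n$, parameters $\gamma$ and $r$.
>
> 1. For a sample $S'$, let $A(S')=\{z:\mathbb E_U\,v_U(z)\ge1/2\}$, where $U$ keeps each example of $S'$ independently with probability $1/2$.
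> 2. For $t=n,\dots,2n-1$, let $f_t=A(S_{\le t})$, where $S_{\le t}$ consists of the first $t$ examples.
> 3. **Publish** the set $f$ of points accepted by at least half of the $f_t$.

**Lemma 3.5.** *For every $P$ and every $g\in\mathcal G$, the following holds with probability at least $1-\delta$ over $S\sim P^m$. If $g$ fits $S$, then*
$$L^g_P(f)\le256\gamma+C\,\frac{d_k+kr+\ln(2/\delta)}m .$$

Conversely, every star yields a hard instance. The learner must find the one part of the star that negative instances can reach, and its only clue is that no positive example falls there.

**Theorem 3.6.** *Let $\epsilon\le1/16$ and $\delta<1/4$. For every pair $(\mathcal H,\mathcal G)$,*
$$\frac{s_{16\epsilon}-1}{32\epsilon}\ \le\ m(\epsilon,\delta)\ \le\ C\,\frac{d_k+\ln(1/\delta)}\epsilon,\qquad k=4s_{\epsilon/512}-1,$$
*where the upper bound applies if $k<\infty$. Hence, for fixed $\delta$ and $\epsilon\to0$, exactly one of the following holds.*

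- ***Type I:*** *$s_0<\infty$, and $m(\epsilon,\delta)=O(1/\epsilon)$.*
- ***Type II:*** *$s_1<\infty=s_0$, and $m(\epsilon,\delta)$ is both $\Omega(1/\epsilon^2)$ and $O(\log(1/\epsilon)/\epsilon^2)$.*
- ***Type III:*** *$s_1=\infty$, and $m(\epsilon,\delta)=\infty$.*

Half-planes with individual radii attain the lower end of type II. The upper end is attained too, with the right dependence on every parameter.

**Theorem 3.7.** *Let $d\ge2$ and $s\ge1$ be integers, $\epsilon\le2^{-17}$ and $\delta<1/24$. The largest value of $m(\epsilon,\delta)$ over pairs with $\mathrm{VC}(\mathcal H)\le d$ and $s_1\le s$ is, up to universal constant factors,*
$$\frac{sd}{\epsilon^2}\log\frac s\epsilon+\frac1\epsilon\log\frac1\delta .$$

The lower bound hides a line in a finite plane. Until the positive examples have hit nearly all other lines, most points remain under suspicion. As in coupon collecting, this accounts for the logarithm.

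## 4. Learning without Realizability

### 4.1. Known Noise Level

Suppose the learner is told that $\mathrm{opt}\le\eta$. Each committee member may now veto an $\eta$-fraction of the population wrongly. A committee that keeps gaming below $\gamma$ then costs about $\eta s_\gamma$. The two effects balance at
$$\Phi(\eta)=\sup\{\gamma\in(0,1]:\ \eta s_\gamma\ge\gamma\}.$$
This quantity is the best attainable loss for *every* pair, up to universal constants.

**Theorem 4.1.**

1. *Given $\eta\in(0,1]$ and $O\big((d\ln(2/\eta)+\ln(4/\delta))/\eta\big)$ examples, a learner with $T=0$ attains $L^g_P(f)\le C\,\Phi(\eta)$ with probability at least $1-\delta$ whenever $\mathrm{opt}\le\eta$.*
2. *Let $\eta\le1/4$. There is a distribution $P$ such that every learner with $T=0$, even one that knows $P$, has loss at least $\Phi(\eta)/32$ with probability at least $1/2$ under some $g\in\mathcal G$ with $\mathrm{opt}\le\eta$.*
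3. *For $\eta\le1$, we have $\eta\le\Phi(\eta)\le s_0\eta$ in type I, $\sqrt{\eta/2}\le\Phi(\eta)\le\sqrt{s_1\eta}$ in type II, and $\Phi(\eta)=1$ in type III.*

### 4.2. Unknown Noise Level

The value of $\mathrm{opt}$ depends on the true graph, so in general it cannot be estimated from unmanipulated data. Here the later rounds of the protocol help. The acceptance rate of a published classifier reveals its loss up to a factor of two, which is enough to search for $\eta$.

**Theorem 4.2.** *Let $T\ge0$ and $\epsilon<1/2$.*

1. *For every pair $(\mathcal H,\mathcal G)$ there is a learner with $T$ rounds that attains, with probability at least $1-\delta$,*
$$L^g_P(f)\le C\,\Phi\Big(\epsilon^{-1/2^{T}}\max\{\mathrm{opt},\epsilon\}\Big)$$
*for all $P$ and all $g\in\mathcal G$. Its samples have size $O\big(d\ln(2/\epsilon)/\epsilon+(T+\ln(2/\delta))/\epsilon^2\big)$.*
2. *There is a pair with $\mathrm{VC}(\mathcal H)=1$ and totally ordered $\mathcal G$ on which every learner with $T$ rounds, whatever its sample sizes, has*
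$$L^g_P(f)\ge(2\epsilon)^{-1/2^{T+1}}\max\{\mathrm{opt},\epsilon\}$$
*with probability at least $1/2$, for some $P$, some $g\in\mathcal G$ and some choice of moves.*

Thus $\lceil\log_2\log_2(1/\epsilon)\rceil$ rounds give loss $O(\mathrm{opt}+\epsilon)$ in type I and $O(\sqrt{\mathrm{opt}+\epsilon})$ in type II. Already for total orders, where $\Phi(\eta)=\min\{\eta,1\}$, this number of rounds is optimal up to an additive constant. By comparison, LUB obtain the sharper guarantee $\mathrm{opt}+\epsilon$ in $O(\log(1/\epsilon))$ rounds, assuming a total order and finite VC-dimension of the joint manipulation loss class.

## 5. Ethics discussion

A committee with vetoes rejects some qualified applicants as insurance against manipulations that may never occur. Our lower bounds show that robustness without feedback can force this trade-off. Our upper bounds limit its total cost, but do not control which groups bear it. Any application would have to examine that separately.

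## A. Note on the committee paradigm

Here we prove Lemma 3.4. Let $\Delta=\gamma|U|+(k+1)r$. Call $(h,g)\in\mathcal H\times\mathcal G$ an *explanation* if $h$ errs under $g$ on at most $r$ examples of $U$. Say that $g$ *defeats* a classifier that errs under $g$ on more than $\Delta$ examples of $U$.

**Step 1: few explanations defeat all the others.** Take explanations $(h_0,g_0),\dots,(h_k,g_k)$, possibly with repetitions. Let $J$ be the set of indices $i$ for which $g_i$ defeats $\bigcap_{j\ne i}h_j$. We claim that $|J|\le s_\gamma$.

Delete from $U$ every example on which some $h_j$ errs under $g_j$. This deletes at most $(k+1)r$ examples. The remaining positive examples lie in every $h_j$. The remaining negative examples form a multiset $U^-$ of points that are safe for all $k+1$ pairs.

The classifier $\bigcap_{j\ne i}h_j$ errs under $g_i$ on $x\in U^-$ exactly if $x$ singles out $i$. So each $i\in J$ is singled out by more than $\gamma|U|\ge\gamma|U^-|$ points of $U^-$. If $J$ is nonempty, the pairs indexed by $J$ therefore form a $\gamma$-star, with $Q$ uniform on $U^-$. This proves the claim.

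**Step 2: finitely many graphs.** Let $F$ be a finite nonempty set of explanations, and let $\mu$ be a distribution on $F$. Draw $k+1$ explanations independently from $\mu$. By Step 1 and symmetry, $g_0$ defeats $h_1\cap\dots\cap h_k$ with probability at most $s_\gamma/(k+1)=1/4$.

As $\mu$ was arbitrary, the minimax theorem for finite games gives a finitely supported random classifier $f\in\mathcal H_k$ that each graph appearing in $F$ defeats with probability at most $1/4$. Put $v(z)=\Pr[z\in f]$, so that $v\in K$. For each such graph $g$ and each example $(x,y)$,
$$\ell^g(v,x,y)\le\mathbb E\,\ell^g(f,x,y)\le\tfrac14+\mathbb E\big[\ell^g(f,x,y)\,\mathbf 1[g\text{ does not defeat }f]\big].$$
The last terms are nonnegative and sum over $U$ to at most $\Delta$. Hence $v$ satisfies (1) for all graphs appearing in $F$.

**Step 3: all graphs.** The map $v\mapsto\ell^g(v,x,y)$ is a supremum of continuous functions, so it is lower semicontinuous. For each fitting graph $g$, the set of $v\in K$ that satisfy (1) is therefore closed. By Step 2, these sets have the finite intersection property. By Tychonoff's theorem $K$ is compact, so they have a common point. If no graph fits $U$, any element of $K$ will do. □

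## B. Proofs

### B.1. Stars and examples

**Proof of Observation 3.3.**

1. Let $k=\min\{s_0,\lfloor1/\gamma\rfloor\}$. For some $\gamma'>0$ there is a $\gamma'$-star of length $k$. For each index, choose a point in the support of $Q$ that singles it out. The uniform distribution on these $k$ points, with multiplicity, shows that the list is a $(1/k)$-star. So $s_\gamma\ge k$.

   Now take a $\gamma$-star of any length $k$. The indices singled out by one point of the support form a 1-star, so there are at most $s_1$ of them. Taking the expectation over $Q$ gives $k\gamma\le s_1$.

2. The order of LUB is defined by $g\preceq_{\mathcal H}g'$ if, for all $h\in\mathcal H$, every $x\notin h$ that can reach $h$ in $g$ can also reach $h$ in $g'$. A list of more than $w$ pairs has indices $i\ne j$ with $g_i\preceq_{\mathcal H}g_j$. If $x$ is safe for $(h_j,g_j)$, then $N_{g_i}(x)\cap h_j=\emptyset$, so $x$ does not single out $i$. The list is therefore not a star.

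3. Take a star of length at least two, and let $\rho^i_a$ be the budgets of $g_i$. Suppose a point $x$ of the support singles out $i$ through $z\in N_{g_i}(x)\cap\bigcap_{j\ne i}h_j$. By safety, $z\notin N_{g_j}(x)$ for all $j\ne i$. In particular $z\ne x$. So for some $a$,
$$\rho_a^j(x)<c_a(x,z)\le\rho^i_a(x)\quad\text{for all }j\ne i.$$
Thus $i$ is the unique maximizer of the $a$-th budget at $x$. One point can therefore single out at most $b$ indices. If the budgets are constant, all points together single out at most $b$ indices. □

**Proof of Observation 3.1.** We use Theorem 3.6, proved below. The first item follows from Observation 3.3.

For positive integers $i$, let $z_i=(i,1/i)$, $u_i=(1/(2i),\,i/2)$ and $h_i=\{z:\langle u_i,z\rangle>1\}$. Since $\langle u_j,z_i\rangle=(i/j+j/i)/2$, the point $z_i$ lies on the boundary of $h_i$ and inside every other $h_j$.

For the second item, fix $k$ and put $x_i=z_i-tu_i$ for $i\le k$. All inner products $\langle u_i,u_j\rangle$ are positive. So for large $t$, the points $x_i$ are distinct and lie outside $h_1\cup\dots\cup h_k$. Let $g_i$ have radius $t\|u_i\|_2$ at $x_i$ and radius 0 elsewhere. The ball $N_{g_i}(x_i)$ contains $z_i$ and misses $h_i$. Hence every $x_i$ is safe for all $k$ pairs and singles out $i$. This shows $s_0=\infty$, while $s_1=1$ by Observation 3.3. Theorem 3.6 with $d_k\le2k+1$ gives $\Theta(1/\epsilon^2)$.

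For the third item, let $g_i$ have price vector $u_i$. Then $N_{g_i}(0)$ contains $z_i$ and misses $h_i$. The origin is safe for all pairs and singles out every index, so $s_1=\infty$. □

### B.2. Analysis of Algorithm 1

Let $\Delta=\gamma m+(k+1)r$ and $M=16\Delta+2^{13}d_k$.

**Claim B.1.** *Suppose $g$ fits a sample $S'=((x_i,y_i))_i$ of size at most $m$. Let $S'_{-i}$ omit the $i$-th example. Then $A(S'_{-i})$ errs under $g$ on $(x_i,y_i)$ for at most $M$ indices $i$.*

*Proof.* Let $I$ be the set of these indices and $N=|I|$. We may assume $N>16\Delta$ and $N\ge d_k$. For $i\in I$, put $z_i=x_i$ if $y_i=1$, and choose $z_i\in N_g(x_i)\cap A(S'_{-i})$ if $y_i=0$. Define $e_i(v)=|v(z_i)-y_i|$. This is a continuous affine function on $K$, and $e_i(v)\le\ell^g(v,x_i,y_i)$.

Draw independent uniform signs $\sigma_i$, and let $U$ consist of the examples with $\sigma_i=-1$. Given $\sigma_i=+1$, the sample $U$ has the distribution used to define $A(S'_{-i})$. By the choice of $z_i$,
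$$\mathbb E[e_i(v_U)\mid\sigma_i=+1]\ge\tfrac12\qquad(i\in I).$$
On the other hand, $g$ fits $U$. By (1), the sum of $e_i(v_U)$ over the $i\in I$ with $\sigma_i=-1$ is at most $\Delta$ plus a quarter of their number. Together,
$$\mathbb E\sum_{i\in I}\sigma_ie_i(v_U)\ \ge\ \frac N4-\frac N8-\Delta\ \ge\ \frac N{16}.$$

A continuous affine function has the same supremum over $K$ as over $\mathcal H_k$. By Sauer's lemma, the vector $(e_i(f))_{i\in I}\in\{0,1\}^N$ takes at most $(eN/d_k)^{d_k}$ values as $f$ ranges over $\mathcal H_k$. Massart's lemma states that $\mathbb E\max_{a\in V}\langle\sigma,a\rangle\le\sqrt{2N\ln|V|}$ for $V\subseteq\{0,1\}^N$ (for both lemmas, see Shalev-Shwartz & Ben-David, 2014). Hence
$$\frac N{16}\le\sqrt{2Nd_k\ln(eN/d_k)}.$$
So $u=N/d_k$ satisfies $u\le512\ln(eu)$. Since $\ln(eu)\le u/1024+\ln1024$, we get $u\le1024\ln1024<2^{13}$. □

**Proof of Lemma 3.5.** For $t=n+1,\dots,2n$, let $\xi_t=\ell^g(f_{t-1},x_t,y_t)$ and $\lambda_t=L^g_P(f_{t-1})$. All sums below run over these $t$.

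If $f$ errs on an example, then so do at least half of the voters. For a negative example, these are the voters that accept a fixed point of $N_g(x)\cap f$. Thus $L^g_P(f)\le\frac2n\sum\lambda_t$.

Next, $\mathbb E[e^{-\xi_t}\mid S_{\le t-1}]=1-(1-1/e)\lambda_t\le e^{-\lambda_t/2}$, so $\mathbb E\exp\sum(\lambda_t/2-\xi_t)\le1$. By Markov's inequality, with probability at least $1-\delta/2$,
$$\sum\lambda_t\le2\sum\xi_t+2\ln(2/\delta).$$

Finally, condition on $S$ as a multiset and suppose $g$ fits it. Reveal the examples from last to first. The examples after position $t$ determine $\xi_{t+1},\dots,\xi_{2n}$, because $A$ ignores the order of its input. Given these examples, the $t$-th is uniform among the remaining $t$. By Claim B.1, $\xi_t=1$ has conditional probability at most $M/t\le M/n$. Hence
$$\mathbb E\exp\sum\xi_t\le\big(1+(e-1)M/n\big)^n\le e^{2M},$$
and $\sum\xi_t\le2M+\ln(2/\delta)$ with conditional probability at least $1-\delta/2$.

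Combining the three bounds gives $L^g_P(f)\le16(M+\ln(2/\delta))/m$, as claimed. □

### B.3. The three rates

We first record a construction that is used twice. Take a $\gamma$-star with distribution $Q$. For each $x$ in the support that singles out $i$, choose $z_i(x)\in N_{g_i}(x)\cap\bigcap_{j\ne i}h_j$. Let $R_i$ be the law of $z_i(x)$ when $x\sim Q$ is conditioned on singling out $i$.

The support of $R_i$ lies inside $h_j$ for $j\ne i$ and, by safety, outside $h_i$. So the supports are pairwise disjoint. Moreover, for every classifier $f$,
$$Q\big(N_{g_i}(x)\cap f\ne\emptyset\big)\ge\gamma R_i(f).\tag{2}$$

**Proof of Theorem 3.6.** *Upper bound.* Since $\mathrm{opt}=0$, some $h\in\mathcal H$ has loss at most $\delta/(2m)$. So the true graph fits $S$ with $r=0$ with probability at least $1-\delta/2$. Apply Lemma 3.5 with $\gamma=\epsilon/512$ and confidence parameter $\delta/2$.

*Lower bound.* Let $\gamma=16\epsilon$ and $\beta=8\epsilon\le1/2$. Take a $\gamma$-star of any length $k\ge2$, and suppose $m\le(k-1)/(32\epsilon)$. Define $P_i$ as follows. With probability $1-\beta$, draw a negative example from $Q$. With probability $\beta$, choose $j\ne i$ uniformly and draw a positive example from $R_j$. Then $L^{g_i}_{P_i}(h_i)=0$.

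Choose $i$ uniformly. By Markov's inequality, with probability at least $1/2$ the sample contains at most $(k-1)/2$ positive examples. Condition on such a sample and on the output $f$. Then $i$ is uniform on the set $J$ of indices $j$ for which no positive example came from $R_j$, and $|J|\ge(k+1)/2$. There are two cases.

- At least half of the $j\in J$ have $R_j(f)\ge1/2$. By (2), with probability at least $1/2$ the loss is at least $(1-\beta)\gamma/2>\epsilon$.
- More than half of the $j\in J$ have $R_j(f)<1/2$. At least $(|J|-1)/2\ge(k-1)/4$ of these differ from $i$. So the loss on positive examples exceeds $\beta/8=\epsilon$.

Hence for some $i$ the learner fails with probability at least $1/4$.

The three types now follow from Observation 3.3(1), the inequalities $s_1\le s_\gamma\le s_0$, and $d_k\le2dk\log_2(3k)$. □

**Proof of Theorem 3.7.** The upper bound follows from Theorem 3.6, since $k\le2048s/\epsilon$. The lower bound $\Omega(\log(1/\delta)/\epsilon)$ is the classical one (Blumer et al., 1989), applied with the edgeless graph. It remains to prove the main term.

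*Construction.* Let $b$ be the largest power of two with $b\le s$, and $q$ the largest power of two with $q\le b/(32\epsilon)$. Put $\beta=b/q$ and $D=\lfloor d/2\rfloor$. Then $q\ge2^{12}b$ and $32\epsilon\le\beta<64\epsilon$.

Let $Z$ consist of $D$ disjoint copies of the plane $\mathbb F_q^2$. Split every vertical line into groups of $b$ points. The domain consists of $Z$ and one further point $x_\Gamma$ for each of the $Dq^2/b$ groups $\Gamma$. From now on, "line" means non-vertical line. Each copy has $q^2$ lines.

Let $\Lambda$ range over the unions of one line from each copy. Define:

- $h_\Lambda=Z\setminus\Lambda$;
- $g_\Lambda$, whose only edges lead from each $x_\Gamma$ to $\Gamma\cap\Lambda$;
- $P_\Lambda$, which with probability $\beta$ draws a uniform point of $Z\setminus\Lambda$ with label 1, and otherwise a uniform $x_\Gamma$ with label 0.

Let $\mathcal H=\{h_\Lambda\}$ and $\mathcal G=\{g_\Lambda\}$. The hypothesis $h_\Lambda$ has loss zero under $P_\Lambda$ and $g_\Lambda$. Lines cannot shatter three points, so $\mathrm{VC}(\mathcal H)\le2D\le d$. In a 1-star of length at least two, one point singles out all indices, through distinct out-neighbours. These lie in a single group, so $s_1\le b\le s$.

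A group meets $\Lambda$ in at most one point, and each $x_\Gamma$ has mass at least $b/(2Dq^2)=\beta q/(2Dq^2)$. So the loss of any classifier $f$ is at least
$$W=\frac{\beta}{Dq^2}\Big(\frac q2\,|f\cap\Lambda|+|Z\setminus(f\cup\Lambda)|\Big),\qquad\text{where }0\le W\le\frac{3\beta}2 .$$

Choose $\Lambda$ uniformly, and suppose $m\le Dq\ln q/(16\beta)$. Call a line *empty* if it contains no positive example. Given the sample, the true line in each copy is uniform among the empty lines of that copy.

*Many lines are empty.* Fix a copy. Let $n$ be its number of positive examples and $E$ its number of empty lines. By Markov's inequality, $n\le(q\ln q)/4$ with probability at least $3/4$. The law of $n$ does not depend on $\Lambda$. Given such an $n$, a particular sequence of $n$ points that leaves $E$ lines empty has probability $Eq^{-2}(q^2-q)^{-n}$. There are $q^{2n}$ sequences, so
$$\Pr[E<16q\mid n]\le\frac{16}q\Big(1-\frac1q\Big)^{-n}\le\frac{16}q\,e^{2n/q}\le\frac{16}{\sqrt q}\le\frac14 .$$
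Thus $E\ge16q$ with probability at least $1/2$.

*Empty lines are evenly spread.* Suppose $E\ge16q$, and let $\deg(z)$ count the empty lines through $z$. Two lines share at most one point, so
$$\sum_z\deg(z)=Eq,\qquad\sum_z\deg(z)(\deg(z)-1)\le E^2 .$$
For a uniform point $z$ of the copy, $\deg(z)$ therefore has mean $E/q\ge16$ and variance at most $E/q$. By Chebyshev's inequality, at least three quarters of the points satisfy
$$p(z):=\Pr[z\in\Lambda\mid\text{sample}]=\frac{\deg(z)}E\in\Big[\frac1{2q},\frac3{2q}\Big].$$
In conditional expectation, such a point contributes $qp(z)/2$ to the bracket in $W$ if it is accepted, and $1-p(z)$ if it is rejected. Both values are at least $1/4$.

*Conclusion.* Summing over the copies gives $\mathbb EW\ge\beta\cdot\frac12\cdot\frac34\cdot\frac14=3\beta/32$. Since $W\le3\beta/2$, we have $W>\beta/32\ge\epsilon$ with probability at least $1/24$. Hence
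$$m(\epsilon,\delta)>\frac{Dq\ln q}{16\beta}=\frac{Db\ln q}{16\beta^2}.$$
Finally, $D\ge d/3$, $b>s/2$, $\beta<64\epsilon$ and $q\ge\max\{2^{12},s/(128\epsilon)\}$. So this is $\Omega(sd\,\epsilon^{-2}\log(s/\epsilon))$. □

### B.4. Learning without realizability

Since $s_\gamma$ is non-increasing, $\eta s_\gamma\ge\gamma$ holds for $0<\gamma<\Phi(\eta)$ and fails for $\Phi(\eta)<\gamma\le1$. Also, $\Phi$ is non-decreasing and $\Phi(\eta)\ge\min\{\eta,1\}$.

**Proof of Theorem 4.1.**

1. If $\Phi(\eta)\ge1/2$, any output will do. Otherwise let $\gamma=2\Phi(\eta)$. Then $k=4s_\gamma-1\le4\gamma/\eta\le4/\eta$. Take an even $m$ with $\eta m\ge d\ln(2/\eta)+\ln(4/\delta)$, and let $r=\lceil4\eta m+\ln(2/\delta)\rceil\le6\eta m$.

   Some $h\in\mathcal H$ has loss at most $2\eta$. Its number $Y$ of sample errors satisfies $\mathbb Ee^Y\le e^{4\eta m}$. So the true graph fits $S$ with probability at least $1-\delta/2$. Each of $d_k$, $kr$ and $\ln(4/\delta)$ is $O(k\eta m)$. Lemma 3.5 with confidence parameter $\delta/2$ therefore gives loss $O(\gamma+k\eta)=O(\gamma)$.

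2. Let $\gamma=\Phi(\eta)/2$ and $k=\lceil\gamma/(4\eta)\rceil$. Then $k\le s_\gamma$ and $k\eta\le1/2$. Take a $\gamma$-star of length $k$. Let $P$ draw a positive example from $R_j$ with probability $\eta$ for each $j$, and a negative example from $Q$ otherwise. Then $L^{g_i}_P(h_i)=\eta$ for every $i$, and the law of the learner's output $f$ does not depend on $i$. By (2),
$$L_P^{g_i}(f)\ge\frac\gamma2R_i(f)+\eta\sum_{j}\big(1-R_j(f)\big).$$
If at least half of the indices have $R_i(f)\ge1/2$, the loss is at least $\gamma/4$ for each of them. Otherwise it is at least $k\eta/4\ge\gamma/16$ for all indices. Averaging over $i$ proves the claim.

3. In type I, use $1\le s_\gamma\le s_0$. In type II, Observation 3.3 gives $1/(2\gamma)\le s_\gamma\le s_1/\gamma$. In type III, $s_\gamma=\infty$ for all $\gamma$. □

**Proof of Theorem 4.2.** *Upper bound.* For a classifier $f$, define
$$\tilde L(f)=P\big(N_g(x)\cap f\ne\emptyset\big)-P(y=1)+2P(y=1,x\notin f).$$
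The mass of positive examples with $N_g(x)\cap f\ne\emptyset$ lies between $P(y=1,x\in f)$ and $P(y=1)$. Therefore
$$L^g_P(f)\le\tilde L(f)\le2L^g_P(f).$$
When $f$ is published, an instance $x$ ends up inside $f$ exactly if $N_g(x)\cap f\ne\emptyset$, whichever move it chooses. So the first term of $\tilde L(f)$ can be estimated from one unlabeled round. The other two can be estimated from held-out labeled data.

Let $\kappa=\epsilon^{-1/2^T}$ and $\eta_j=\epsilon\kappa^j$ for $0\le j\le2^T$, so that $\eta_{2^T}=1$. For each $j\ge1$, train $f^{(j)}$ by Theorem 4.1(1), with noise level $\eta_j$ and confidence parameter $\delta/2^{T+1}$. One part of the labeled sample serves for all $j$, and the rest is held out. Let $C_1$ be the constant of that theorem. By Hoeffding's inequality and a union bound, the stated sample sizes ensure both of the following with probability at least $1-\delta$:

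- $L^g_P(f^{(j)})\le C_1\Phi(\eta_j)$ whenever $\eta_j\ge\mathrm{opt}$;
- $\tilde L$ is estimated to within $\epsilon$ for each of the $T$ tested classifiers.

To test an index $j$, publish $f^{(j)}$. The index *passes* if the estimate is at most $2C_1\Phi(\eta_j)+\epsilon$. A failing index has $\eta_j<\mathrm{opt}$. A passing index has $L_P^g(f^{(j)})\le(2C_1+2)\Phi(\eta_j)$, because $\epsilon\le\Phi(\eta_j)$. The latter bound holds trivially for $j=2^T$.

Treat 0 as failing and $2^T$ as passing. Binary search finds, in $T$ rounds, a passing index $j$ such that $j-1$ fails. Then $\eta_j=\kappa\eta_{j-1}\le\kappa\max\{\mathrm{opt},\epsilon\}$, and we output $f^{(j)}$.

*Lower bound.* Let $\mathcal X=\{0,1,2,\dots\}$. For $i\ge1$, let $h_i=\{x:x>i\}$, and let $g_i$ have exactly the edges from 0 to $1,\dots,i$. These graphs are nested, and the hypotheses have VC-dimension 1.

Put $n=2^{T+1}$, $\kappa=(2\epsilon)^{-1/n}$ and $c_j=\epsilon\kappa^{j-1}$, so that $c_{n+1}=1/2$. Let $P$ give mass $1/2$ to the point 0, with label 0. Let it give the remaining mass to $1,\dots,n+1$, with label 1, so that $\{1,\dots,j\}$ has mass $c_j$.

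Under $g_i$ with $i\le n$, the hypothesis $h_i$ has loss $c_i$, so $\max\{\mathrm{opt},\epsilon\}\le c_i$. A classifier with $\min f\le i$ has loss at least $1/2$. One with $\min f>i+1$, or with $f=\emptyset$, has loss at least $c_{i+1}$. So the loss is at least $c_{i+1}=\kappa c_i$ unless $\min f=i+1$.

Let every instance that moves go to $\min f$. Fix the learner's coins and all unmanipulated draws, whose law does not depend on $i$. Each round then depends on $i$ only through the bit $\mathbf 1[1\le\min f\le i]$. So at most $2^T$ outputs are possible, and $\min f=i+1$ holds for at most half of the $n$ values of $i$. Averaging over the coins and draws gives an $i$ for which the learner has loss at least $\kappa c_i$ with probability at least $1/2$. □
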